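\documentclass{article}

\usepackage[margin=3.2cm]{geometry}
\usepackage{amssymb}
\usepackage{mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent\textbf{Proof.}}{\hfill$\square$\par\medskip}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}

\usepackage{hyperref}

\begin{document}

\title{\bf A resolution limit for data-driven Sums-of-Squares approximations of regions of attraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The finite horizon region of attraction of an unknown Lipschitz system can be approximated by a Sum of Squares (SoS) program with one quadratic constraint per sample. We ask what such a program of fixed degree $d$ achieves as the samples fill the state space, and show that it does not become the model-based program. Suppose that the target has a smooth boundary free of equilibria, that the state constraints are inactive, and that the Lipschitz bound $M$ is not tight. For analytic dynamics and large $d$, every certificate built from any dataset then misclassifies a layer whose width is of order at least $M/(d\log d)$. Conversely, for any Lipschitz dynamics, some certificate errs only in a layer of width $O(M(h+1/d))$, where $h$ is the fill distance of the samples. The order $M/d$ is exact for affine systems with ellipsoidal targets in dimension at least two. For outer approximations of smooth systems, one redundant inequality removes the limit.
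\end{abstract}

\section{Introduction}

A stability certificate computed from data draws on two resources. The measurements determine what is known about the system, and the size of the optimisation problem determines how much of this knowledge can be turned into a proof. This paper relates the two for SoS approximations of the Finite Horizon Region of Attraction (FH-RoA).

For polynomial models, converging outer and inner approximations of the FH-RoA were constructed in~\cite{HK14,KHJ13}. Khattabi, Tacchi-B\'enard and Olaru~\cite{KTO25} dispense with the model: each sample $(x_i,y_i)$ of the vector field enters the program through the inequality $\|\dot x-y_i\|^2\le M^2\|x-x_i\|^2$. They obtain convergence by first choosing a dense dataset and then letting the degree grow, and they extend the method to optimal control in~\cite{KTO26}. Similar information is used with piecewise affine certificates in~\cite{TLJ25,KTGO26}, while~\cite{MA24} applies SoS programming to a polynomial approximant with a bounded remainder.

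Convergence rates for model-based hierarchies are given in~\cite{KHJ17,STL24}. They rest on degree bounds for Putinar's Positivstellensatz, such as~\cite{BM23}; sharp bounds of this kind were recently obtained in~\cite{B26,ZG26}. These results concern a fixed list of constraints, and in general their constants cannot be made independent of that list~\cite{ZG26}. In the data-driven program, the list grows without bound and the set it describes collapses onto a graph. In practice, moreover, it is the degree that is scarce. We therefore ask: \emph{how many samples can a certificate of degree $d$ use, and does unlimited data replace the model?}

We answer this for smooth target boundaries and inactive state constraints.
\begin{itemize}
\item If $M$ is not tight, the target boundary contains no equilibrium and the dynamics are analytic, then no dataset brings the error below order $M/(d\log d)$ for large $d$. The logarithm disappears for polynomial flows, and for affine systems with ellipsoidal targets in dimension $n\ge2$ (Theorem~\ref{thm:lower}).
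\item For every Lipschitz system, error $O(M(h+1/d))$ is feasible (Corollary~\ref{cor:rates}). This follows from a degree bound that is uniform over datasets and needs no regularity (Theorem~\ref{thm:upper}). In the setting of the first item, $O(d^n)$ samples thus achieve the best possible order, up to at most one logarithm.
\item For $C^\infty$ dynamics, one suitable redundant inequality makes outer approximations with error $O(Mh+d^{-r})$ feasible, for every $r$ (Theorem~\ref{thm:repair}).
\end{itemize}
To our knowledge, these are the first degree bounds for this hierarchy, upper or lower, that are uniform in the data.

The proofs build on known techniques. Deriving degree lower bounds from polynomial inequalities goes back to Stengle~\cite{Ste96}; see also~\cite{BS24}. Integration against SoS kernels comes from~\cite{FF21,LS23}, and the mollification of Hamilton--Jacobi subsolutions is used in~\cite{JP20}, among others. Two ingredients are specific to the present problem: a family of curves that may contradict the data but that no certificate of degree $d$ can exclude, and a form of Kirszbraun's theorem with an SoS proof of degree two.

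Section~\ref{sec:setting} sets up the problem and explains the obstruction on a scalar example. Section~\ref{sec:limit} gives the lower and upper bounds, and Section~\ref{sec:consequences} draws their consequences. The constructions of certificates are deferred to the appendices.

\medskip
\noindent{\bf Notation:} $\|\cdot\|$ is the Euclidean norm, $[N]\triangleq\{1,\dots,N\}$ and $a_\pm\triangleq\max\{\pm a,0\}$. For a vector $g$ of polynomials, $\cQ(g)$ is the set of sums $\sigma_0+\sum_j\sigma_jg_j$ with SoS multipliers $\sigma_j$. Its subset $\cQ_d(g)$ consists of the sums whose terms have degree at most $d$. The positive constants $c,C$ may change from line to line. They may depend on the system and on the sets, but never on the dataset, on $d$ or on $M$.

\section{Data-driven certificates of bounded degree}\label{sec:setting}

\subsection{Problem statement}

Consider $\dot x=f(x)$, a horizon $T>0$, an admissible set $X=\{g_X\ge0\}\subset\R^n$ and a nonempty target $X_T=\{g_T\ge0\}\subset X$, where $g_X,g_T$ are vectors of polynomials. The FH-RoA $X_0(f)$ consists of the initial states whose trajectory remains in $X$ up to time $T$ and is then in $X_T$.

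\begin{assumption}\label{asm:data}
The modules $\cQ(g_X)$ and $\cQ(g_T)$ are Archimedean; we fix $R\ge2$ such that both contain $R^2-T^2-\|x\|^2$. The field $f$ is $M_0$-Lipschitz on $X$, with $M_0>0$. We are given a bound $M\ge M_0$ and a nonempty dataset $D=\{(x_i,y_i)\}_{i\in[N]}$, with $x_i\in X$ and $y_i=f(x_i)$.
\end{assumption}

Kirszbraun's theorem~\cite{Kir34} states that a Lipschitz map from a subset of a Euclidean space to another Euclidean space extends to the whole space with the same constant. We extend $f$ to $\R^n$ in this way and write $\phi_t$ for its flow. As in~\cite{KTO25}, put $q(t)=t(T-t)$, $\cL_yv=\partial_tv+y^\top\partial_xv$ and
\[
\gamma_i(x,y)\triangleq M^2\|x-x_i\|^2-\|y-y_i\|^2,\qquad F_D(x)\triangleq\{y\mid\gamma_i(x,y)\ge0\ \ \forall i\in[N]\}.
\]
With the fill distance $h\triangleq\max_{x\in X}\min_i\|x-x_i\|$, the triangle inequality gives
\begin{equation}\label{eq:fill}
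\|y-f(x)\|\le2M\big(h+\dist(x,X)\big)\qquad\forall x\in\R^n,\ y\in F_D(x).
\end{equation}

The program of degree $d$ minimises $\int_Xw\,dx$ over polynomials $v(t,x)$ and $w(x)$ of degree at most $d$, subject to
\begin{subequations}\label{eq:sos}
\begin{gather}
-\cL_yv\in\cQ_d(q,g_X,\gamma),\label{con:lie}\\
w\in\cQ_d(g_X),\qquad w-v(0,\cdot)-1\in\cQ_d(g_X),\label{con:w}
\end{gather}
and to one of the following two terminal conditions:
\begin{align}
\text{outer:}\quad&v(T,\cdot)\in\cQ_d(g_T),\label{con:out}\\
\text{inner:}\quad&v(T,\cdot)\in\cQ_d(g_X,-g_{T,j})\ \ \forall j,\qquad v\in\cQ_d(q,g_X,-g_{X,j})\ \ \forall j.\label{con:in}
\end{align}
\end{subequations}
The outer program is that of~\cite[Appendix A]{KTO25}, and the inner one is the SoS form of the worst-case linear program of the same paper. A feasible pair $(v,w)$ is called a \emph{certificate of degree $d$}. Statements cover both programs unless specified otherwise.

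Put $S=X_0(f)$ in the outer case and $S=X\setminus X_0(f)$ in the inner case. Since $v$ does not increase along trajectories in $X$, every certificate has $w\ge1$ on $S$. The resulting approximations of $X_0(f)$ are $\{w\ge1\}$ and $\{w<1\}$, respectively. In both cases, the misclassified set and its width are
\[
\cE(w)\triangleq\{x\in X\setminus S\mid w(x)\ge1\},\qquad\err(w)\triangleq\sup_{x\in\cE(w)}\dist\big(x,\partial X_0(f)\big).
\]
As $w\ge0$ on $X$, the cost controls the misclassified volume:
\begin{equation}\label{eq:cost}
\vol\cE(w)\le\int_Xw\,dx-\vol S.
\end{equation}

\subsection{Regular instances}

Rates are stated under the following condition.

\begin{assumption}\label{asm:regular}
The target is described by a single polynomial $g_T$, with $\nabla g_T\ne0$ on $\{g_T=0\}$. The state constraints are inactive: $g_X>0$ on $\phi_{-t}(X_T)$ for all $t\in[0,T]$.
\end{assumption}

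Then $X_0(f)=\phi_{-T}(X_T)$ is a bi-Lipschitz image of a smooth domain, and it lies in the interior of $X$. Hence the layer
\[
\cN(r)\triangleq\{x\in X\setminus S\mid\dist(x,\partial X_0(f))\le r\}
\]
satisfies $c\min\{1,r\}\le\vol\cN(r)\le Cr$. The lower bound needs one more condition.

\begin{assumption}\label{asm:slack}
The field $f$ does not vanish on $\partial X_T$. There are $L<M_0$ and an open set $\Omega\subset X$, containing $\phi_{-t}(\partial X_T)$ for all $t\in[0,T]$, such that
\[
\|f(x)-f(x')\|\le L\|x-x'\|\qquad\forall x\in\Omega,\ x'\in X.
\]
\end{assumption}

\begin{remark}
The second part is automatic when $M_0$ exceeds the best Lipschitz constant of $f$. It can also hold when $M_0$ equals that constant; see Section~\ref{sec:examples}. Note that $M-L\ge(1-L/M_0)M$.
\end{remark}

\subsection{Illustration on a toy example}

Let $n=1$ and $f\equiv1$. Consider the curve $x(t)=x_0+(1+u)t$, whose speed is too high by $u>0$. Along it,
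\[
\gamma_i(x(t),\dot x(t))=M^2(x(t)-x_i)^2-u^2.
\]
Once $h<u/M$, the curve is contradicted by some sample at every instant it spends in $X$. However, each individual sample contradicts it for a time shorter than $2u/M$. To exploit the sample, its multiplier in~\eqref{con:lie} must concentrate on this window. Away from the ends of $[0,T]$, a polynomial of degree $d$ cannot concentrate on windows much shorter than $T/d$. This suggests that speed errors of order $M/d$ go unnoticed however many samples there are, which the next section makes rigorous.

\section{The resolution limit}\label{sec:limit}

\subsection{Curves that no certificate can exclude}

The argument applies to a larger cone than that of~\eqref{con:lie}. Let $\cP_d$ be the set of finite sums of terms
\begin{equation}\label{eq:term}
\sigma\,\gamma_{i_1}\cdots\gamma_{i_j}\qquad(j\ge0)
\end{equation}
of degree at most $d$, where $\sigma(t,x,y)$ is any polynomial that is nonnegative on $[0,T]\times X\times\R^n$. This cone contains $\cQ_d(q,g_X,\gamma)$ and the corresponding Schm\"udgen cone.

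We will use two observations. First, if a term~\eqref{eq:term} is negative along a connected arc in $[0,T]\times X\times\R^n$, then no factor vanishes there, so a single $\gamma_i$ is negative along the whole arc. Second, under Assumption~\ref{asm:slack},
\begin{equation}\label{eq:hole}
x\in\Omega,\quad\gamma_i(x,y)<0\quad\Longrightarrow\quad\|x-x_i\|<\frac{\|y-f(x)\|}{M-L},
\end{equation}
because $M\|x-x_i\|<\|y-y_i\|\le\|y-f(x)\|+L\|x-x_i\|$.

\begin{lemma}\label{lem:trig}
Let $\Psi$ be a real trigonometric polynomial of degree at most $k\ge1$. Suppose that there is no closed interval of length $1/k$ on which $\Psi<0$. Then $\int_0^{2\pi}\Psi\ge0$. If $\Psi$ is odd and the hypothesis is imposed only on intervals in $(0,\pi)$, then $\int_0^\pi\Psi\ge0$.
\end{lemma}

\begin{proof}
Bernstein's inequality in $L^1$ states that $\int|\Psi'|\le k\int|\Psi|$ over a period~\cite[Chapter 4]{DL93}. For odd $\Psi$, it also holds over $[0,\pi]$ by symmetry. Each component $I$ of $\{\Psi<0\}$ in the domain of integration (the circle, or $[0,\pi]$) has length at most $1/k$, and $\Psi$ vanishes at its ends. Hence $\int_I|\Psi|\le\frac1{2k}\int_I|\Psi'|$. Summing gives $\int\Psi_-\le\frac12\int|\Psi|$, so $\int\Psi=\int|\Psi|-2\int\Psi_-\ge0$.
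\end{proof}

\begin{lemma}\label{lem:ghost}
Let Assumptions~\ref{asm:data} and~\ref{asm:slack} hold. Let $x:[0,T]\to\Omega$ be a polynomial curve of degree at most $m$, and put $k=md+1$. Suppose that, for some $s>0$,
\begin{subequations}
\begin{align}
\|x(t)-x(t')\|&\ge s|t-t'|&&\text{whenever }|t-t'|\le T/k,\label{eq:chord}\\
\|\dot x(t)-f(x(t))\|&\le\frac{(M-L)s}{27k}\Big(2\sqrt{q(t)}+\frac Tk\Big)&&\forall t\in[0,T].\label{eq:defect}
\end{align}
\end{subequations}
Then $v(0,x(0))\ge v(T,x(T))$ for every polynomial $v$ with $-\cL_yv\in\cP_d$, whatever the dataset.
\end{lemma}

\begin{proof}
Let $P(t)$ be a term~\eqref{eq:term} evaluated at $(t,x(t),\dot x(t))$. It suffices to prove that $\int_0^TP\,dt\ge0$. Substitute $t=T(1-\cos\theta)/2$, so that $2\sqrt{q(t)}=T\sin\theta$ on $[0,\pi]$. Then $\Psi(\theta)=P(t(\theta))\sin\theta$ is an odd trigonometric polynomial of degree at most $k$, and $\int_0^TP\,dt=\frac T2\int_0^\pi\Psi\,d\theta$.

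Suppose that $\Psi<0$ on an interval $[\theta_1,\theta_2]\subset(0,\pi)$ of length $1/k$ and midpoint $\mu$. The corresponding times satisfy
\[
\frac{T\sin\mu}{\pi k}\le t_2-t_1=T\sin\mu\,\sin\frac1{2k}\le\frac Tk.
\]
A single $\gamma_i$ is negative at both times. By~\eqref{eq:chord}, \eqref{eq:hole} and~\eqref{eq:defect},
\[
\frac{sT\sin\mu}{\pi k}\le\|x(t_2)-x(t_1)\|\le\frac{sT}{27k}\Big(\sin\theta_1+\sin\theta_2+\frac2k\Big)\le\frac{sT}{27k}(2+2\pi)\sin\mu.
\]
The last step uses $\sin\theta_1+\sin\theta_2\le2\sin\mu$ and $\sin\mu\ge\sin\frac1{2k}\ge\frac1{\pi k}$. Since $\pi(2+2\pi)<27$, this is a contradiction, and Lemma~\ref{lem:trig} applies.
\end{proof}

\subsection{A lower bound for every dataset}

\begin{theorem}\label{thm:lower}
Let Assumptions~\ref{asm:data}--\ref{asm:slack} hold. In each case below there is $c>0$ such that the conclusion holds for all $M\ge M_0$, all $d\ge2$, every dataset and every certificate of degree $d$.
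\begin{enumerate}
\item[(i)] One has $\cE(w)\supset\cN(c\min\{1,M\rho_d\})$, where
\[
\rho_d=\begin{cases}
1/d&\text{if the trajectories in $\Omega$ are polynomials in $t$ of bounded degree,}\\
1/(d\log d)&\text{if $f$ is real analytic on $\Omega$,}\\
d^{-r/(r-2)}&\text{if $f$ is of class $C^r$ on $\Omega$, with $r\ge3$.}
\end{cases}
\]
\item[(ii)] If $n\ge2$, $f$ is affine on $X$ and $X_T$ is an ellipsoid, then $\err(w)\ge c\min\{1,M/d\}$.
\end{enumerate}
Both statements remain true if the cone in~\eqref{con:lie} is enlarged to $\cP_d$.
\end{theorem}

\begin{proof}
In both programs, $v(T,\cdot)\ge0$ on $\partial X_T$.

(i) Let $a'\in\partial X_0(f)$ and let $\rho=\|a-a'\|\le c\min\{1,M\rho_d\}$. We construct a curve from $a$ to $\phi_T(a')\in\partial X_T$ that satisfies the hypotheses of Lemma~\ref{lem:ghost}. This gives $w(a)\ge1+v(0,a)\ge1$, as required.

Put $\omega(t)=3(t/T)^2-2(t/T)^3$ and blend the two trajectories:
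\[
\bar x(t)=(1-\omega(t))\,\phi_t(a)+\omega(t)\,\phi_t(a').
\]
Gr\"onwall's inequality gives $\|\phi_t(a)-\phi_t(a')\|\le C\rho$. Therefore
\[
\|\dot{\bar x}-f(\bar x)\|\le\big(\dot\omega+2M_0\,\omega(1-\omega)\big)\|\phi_t(a)-\phi_t(a')\|\le C\rho\,q(t).
\]
Approximate $\dot{\bar x}$ uniformly by a polynomial of degree $m-1$, add a constant to restore its integral over $[0,T]$, and integrate from $a$. This yields a polynomial curve $x$ of degree at most $m$, with the same endpoints as $\bar x$ and $\max\|\dot x-\dot{\bar x}\|\le\varepsilon_m$. In the three cases we may take, respectively,
\[
\varepsilon_m=0\ \text{ for large }m,\qquad\varepsilon_m=Ce^{-m/C},\qquad\varepsilon_m=Cm^{-r}.
\]
The last two are the approximation theorems of Bernstein for analytic functions and of Jackson for $C^r$ functions~\cite[Chapter 7]{DL93}. Their constants are uniform for $a,a'$ in a small compact neighbourhood of $\partial X_0(f)$, since the flow is jointly analytic, respectively $C^r$, there. We obtain
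\begin{gather}
\|\dot x-f(x)\|\le C\rho\,q(t)+C\varepsilon_m,\label{eq:e1}\\
\|x(t)-\phi_t(a')\|+\|\dot x(t)-f(\phi_t(a'))\|\le C(\rho+\varepsilon_m).\label{eq:e2}
\end{gather}

Choose $m=\lceil C_1\rceil$, $\lceil C_1\log d\rceil$ or $\lceil C_1d^{2/(r-2)}\rceil$, respectively, and let $k=md+1$. By taking $C_1$ large, we make $1/k$ and $k^2\varepsilon_m$ as small as we wish, uniformly in $d\ge2$. Once $C_1$ is fixed, $k\le C/\rho_d$.

No trajectory through $\partial X_T$ contains an equilibrium. By compactness, $\|f(\phi_t(a'))\|\ge3s$ for some $s>0$ independent of $a'$ and $t$. Take $C_1$ large and then $c$ small. By~\eqref{eq:e2}, the curve stays in $\Omega$. Also by~\eqref{eq:e2}, on any interval of length $T/k$, its velocity stays within $2s$ of a fixed vector of norm at least $3s$. This gives~\eqref{eq:chord}. Finally,~\eqref{eq:e1} gives~\eqref{eq:defect}, because $k\rho\le CcM$, $k^2\varepsilon_m$ is small, and $M-L\ge(1-L/M_0)M\ge M_0-L$.

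(ii) Here we average in space instead of time. Let $o$ be the centre of $X_T$, let $e_1,e_2$ be two of its semi-axis vectors, and put $\nu(\theta)=e_1\cos\theta+e_2\sin\theta$. Let $\kappa=\pm c\min\{1,M/d\}$, with the plus sign in the outer case, and define
\[
x(t,\theta)=\phi_{t-T}\big(o+(1+\kappa(T-t))\,\nu(\theta)\big).
\]
For small $c$, this surface lies in $\Omega$. The map $\phi_{t-T}$ is affine and invertible near $X_T$. Hence $x$ and $\partial_tx$ are trigonometric polynomials of degree at most one in $\theta$, and for some $s>0$,
\[
\|\partial_tx-f(x)\|\le C|\kappa|,\qquad\|x(t,\theta+1/d)-x(t,\theta)\|\ge s/d.
\]
Fix $t$. A term~\eqref{eq:term} evaluated at $(t,x,\partial_tx)$ is a trigonometric polynomial of degree at most $d$. If it were negative on an interval of length $1/d$, then~\eqref{eq:hole} would give $s/d\le2C|\kappa|/(M-L)$, which is false for small $c$.

By Lemma~\ref{lem:trig}, $\int_0^{2\pi}v(t,x(t,\theta))\,d\theta$ is thus nonincreasing in $t$. It is nonnegative at $t=T$, so $w(x(0,\theta))\ge1$ for some $\theta$. This point lies in $X\setminus S$, at distance at least $|\kappa|/C$ from $\partial X_0(f)$.
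\end{proof}

\subsection{An upper bound that is uniform in the data}

We now show that a certificate of degree $d$ can exclude every curve whose total violation of the constraints exceeds order $1/d$. Put $\ell_X=\max_j(g_{X,j})_-$, and define the terminal penalty
\[
\ell(t,x)\triangleq\begin{cases}
|t-T|+\max_jg_{T,j}(x)_-&\text{(outer)},\\[2pt]
\min\big\{|t-T|+\min_jg_{T,j}(x)_+,\ (t-T)_++\min_jg_{X,j}(x)_+\big\}&\text{(inner)}.
\end{cases}
\]
For $\tau\in\R$ and $\|\xi\|\le3R$, let
\begin{equation}\label{eq:W}
W(\tau,\xi)\triangleq\inf\left\{\int_0^{t_1}\big[\dist(\dot x,F_D(x))+\ell_X(x)\big]\,dt+\ell\big(\tau+t_1,x(t_1)\big)\right\}.
\end{equation}
The infimum is over $t_1\ge0$ and Lipschitz curves with $x(0)=\xi$ and $\|x(t)\|\le3R$. Put
\[
S^\varepsilon(D)\triangleq\{x\in X\mid W(0,x)\le\varepsilon\}.
\]
In the outer case, the curves of zero cost at $\tau=0$ are exactly those that define the best-case FH-RoA of~\cite{KTO25}. Thus $S^\varepsilon(D)$ is that set with a tolerance $\varepsilon$.

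\begin{theorem}\label{thm:upper}
Let Assumption~\ref{asm:data} hold and put $\bar M=1+M+\max_i\|y_i\|$. There are $c,C>0$, depending only on $g_X$, $g_T$, $T$ and $R$, with the following property. For every dataset, every $d\ge2$ and every $\varepsilon\in(0,1]$, some certificate of degree $d$ satisfies
\[
w\le\mathbf 1_{S^\varepsilon(D)}+C\exp(-c\,d\,\varepsilon/\bar M)\qquad\text{on }X.
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

The number and the position of the samples do not enter the constants, and the sets $F_D(x)$ may have empty interior.

\begin{corollary}\label{cor:rates}
Let Assumptions~\ref{asm:data} and~\ref{asm:regular} hold, and let $d\ge2$.
\begin{enumerate}
\item[(i)] Some certificate of degree $d$ has $\err(w)\le CM(h+1/d)$.
\item[(ii)] Every certificate of degree $d$ whose cost is within $1/d$ of the infimum has
\[
\vol\cE(w)\le CM\big(h+d^{-1}\log d\big).
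\]
\end{enumerate}
\end{corollary}

\begin{proof}
We first show that
\begin{equation}\label{eq:layer}
S^\varepsilon(D)\setminus S\subset\cN\big(C(\varepsilon+Mh)\big).
\end{equation}
Since $X$ is bounded, we may assume that $\varepsilon+Mh$ is small. Take $x_0$ in the left-hand side and a curve from $x_0$ of cost at most $2\varepsilon$. Then $t_1\le T+2\varepsilon$. By~\eqref{eq:fill}, $\int\|\dot x-f(x)\|\le C(\varepsilon+Mh)$ over any interval on which the curve stays in $X$.

In the outer case, $|t_1-T|\le2\varepsilon$ and $g_T(x(t_1))\ge-2\varepsilon$. So $x(t_1)$ is within $C\varepsilon$ of some $a\in X_T$. Gr\"onwall's inequality, applied backwards, gives $\|x(t)-\phi_{t-t_1}(a)\|\le C(\varepsilon+Mh)$ as long as the curve stays in $X$. The reference trajectory remains in a fixed compact subset of $\{g_X>0\}$, so by continuity the bound holds down to $t=0$. This gives~\eqref{eq:layer}.

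In the inner case, $x_0\in X_0(f)$. The same argument, applied forwards, keeps the curve within $C(\varepsilon+Mh)$ of $\phi_t(x_0)$. In particular $\min_jg_{X,j}(x(t_1))>2\varepsilon$, which forces $|t_1-T|\le2\varepsilon$ and $g_T(x(t_1))\le2\varepsilon$. Hence $\phi_T(x_0)$ is within $C(\varepsilon+Mh)$ of $\partial X_T$, and~\eqref{eq:layer} follows again.

Now $\bar M\le CM$. For (i), apply Theorem~\ref{thm:upper} with $\varepsilon=C_2\bar M/d$, where $C_2$ makes the exponential term less than one. For (ii), take $\varepsilon=C_2\bar M\,d^{-1}\log d$, so that this term is at most $C/d$, and use~\eqref{eq:cost} and $\vol\cN(r)\le Cr$. If the chosen $\varepsilon$ exceeds one, the claim is trivial.
\end{proof}

Without any regularity, the limits in the data and in the degree can still be taken together, at arbitrary relative speeds.

\begin{corollary}\label{cor:joint}
Let Assumption~\ref{asm:data} hold with $M$ fixed. Take datasets $D_k$ with $h_k\to0$, degrees $d_k\to\infty$, and corresponding outer certificates $(v_k,w_k)$ whose costs are within $o(1)$ of the infima. Then $\vol\cE(w_k)\to0$.
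\end{corollary}

\begin{proof}
Let $\varepsilon_k=d_k^{-1/2}$, and suppose that $x_0\in S^{\varepsilon_k}(D_k)$ for infinitely many $k$. Along these $k$, take curves from $x_0$ of cost at most $2\varepsilon_k$. Their durations tend to $T$. Since $\ell_X$ is continuous and positive outside $X$, compactness gives $\int\dist(x,X)\to0$. By~\eqref{eq:fill} and Gr\"onwall's inequality, the curves converge uniformly to $\phi_t(x_0)$. Passing to the limit in the penalties gives $x_0\in X_0(f)$. Fatou's lemma now yields $\limsup_k\vol S^{\varepsilon_k}(D_k)\le\vol X_0(f)$, and we conclude by Theorem~\ref{thm:upper} and~\eqref{eq:cost}.
\end{proof}

\section{Consequences for computation}\label{sec:consequences}

\subsection{The number of useful samples}

Let $\err_d^\star$ be the infimum of $\err(w)$ over all datasets and all certificates of degree $d$. For an analytic system satisfying Assumptions~\ref{asm:data}--\ref{asm:slack}, and $d\ge\max\{2,M\}$, we have shown that
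\begin{equation}\label{eq:summary}
\frac{cM}{d\log d}\le\err_d^\star\le\frac{CM}{d}.
\end{equation}
The logarithm can be dropped in the setting of Theorem~\ref{thm:lower}(ii), and for polynomial flows such as chains of integrators.

A maximal $1/d$-separated subset of $X$ has $O(d^n)$ points and already attains the upper bound. No enlargement or repositioning of the dataset improves on this order by more than a factor $\log d$.

It is observed in~\cite{KTO25} that overestimating $M$ calls for a larger dataset. By~\eqref{eq:summary}, it also calls for a larger degree. A small error $\varepsilon$ requires $d\log d\ge cM/\varepsilon$, even with unlimited data.

\subsection{Two published examples revisited}\label{sec:examples}

The scalar and planar examples of~\cite{KTO25} have $T=1$, $M=1$, $X_T=\{\|x\|\le1/4\}$, $X=[-1,1]$ or $[-0.8,0.8]^2$, and
\[
f(x)=2x\big(\|x\|^2-\tfrac14\big)\ \text{ if }\|x\|\le\tfrac12,\qquad f(x)=x-\frac{x}{2\|x\|}\ \text{ otherwise}.
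\]
In the central region, $u=\|x\|^{-2}$ solves $\dot u=u-4$. So $X_0(f)$ is the ball of radius $(4+12/e)^{-1/2}\approx0.345$, and Assumption~\ref{asm:regular} holds with the usual descriptions of the sets.

Although $M_0=1$ is the best Lipschitz constant, Assumption~\ref{asm:slack} holds with $\Omega=\{\|x\|<0.4\}$. Indeed, the Jacobian of $f$ has norm at most $1$ everywhere and at most $0.72$ on $\{\|x\|\le0.45\}$. Any segment from $\Omega$ to a point of $X$ has at least $1/40$ of its length in this ball, so $L=0.993$ is admissible. Hence~\eqref{eq:summary} applies to both examples.

\subsection{Removing the limit}

The obstruction comes from the description of the uncertainty set, in which each inequality is informative only near one point. It can be removed without changing the set. Let $\hat f$ be a polynomial field with Lipschitz constant $\hat L$ on $[-R,R]^n$, and put
\begin{equation}\label{eq:cut}
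\beta\triangleq\max_i\|\hat f(x_i)-y_i\|+(M+\hat L)h,\qquad\gamma_0(x,y)\triangleq\beta^2-\|y-\hat f(x)\|^2.
\end{equation}
Comparison with the nearest sample shows that $\gamma_0(x,y)\ge0$ whenever $x\in X$ and $y\in F_D(x)$. The inequality $\gamma_0\ge0$ is therefore redundant, and $\beta$ is computed from $\hat f$ and the data alone. It is a remainder bound of the type used in~\cite{MA24}.

\begin{theorem}\label{thm:repair}
Let Assumptions~\ref{asm:data} and~\ref{asm:regular} hold, and let $f$ agree on $X$ with a $C^\infty$ field on $\R^n$. For every $r\ge1$ there is a constant $C_r$ with the following property. For each $d\ge2$ there is $\hat f$ of degree at most $d/2$ such that, for every dataset, the outer program with $\gamma_0$ appended to $\gamma$ has a certificate of degree $d$ with
\[
\err(w)\le C_r\,(Mh+d^{-r}).
\]
If $f$ is polynomial on $X$, one can take $\hat f=f$ for all large $d$.
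\end{theorem}

\begin{proof}
See Appendix~\ref{app:repair}.
\end{proof}

\begin{remark}
For polynomial $f$, substituting $y=f(x)$ in that proof and taking $\beta=0$ gives certificates for the model-based program of~\cite{HK14} with $\err(w)=O(d^{-r})$ for every $r$. Under Assumption~\ref{asm:slack}, this is incompatible with~\eqref{eq:summary} for large $d$. So unlimited data do not turn~\eqref{eq:sos} into the model-based program.
\end{remark}

\begin{remark}
A polynomial $f$ of known degree is recovered by interpolation from sufficiently dense samples. For other smooth fields, Theorem~\ref{thm:repair} asserts only that a good $\hat f$ exists. Any fitted $\hat f$ gives a valid inequality~\eqref{eq:cut}.
\end{remark}

\begin{remark}
The condition $L<M_0$ cannot be dropped from the $\cP_d$ version of Theorem~\ref{thm:lower}. Let $f(x)=-Mx$, let $X$ be a simplex with barycentric coordinates $\lambda_i$, and sample its vertices. Then $\sum_i\lambda_i\gamma_i=-\|y+Mx\|^2\in\cP_3$, so the proof of Theorem~\ref{thm:repair} applies with any $\beta>0$.
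\end{remark}

\section{Conclusion}

On regular analytic instances with a non-tight Lipschitz bound, the data-driven SoS hierarchy resolves the FH-RoA at scale $M/d$ and no finer, up to a logarithm. This scale is reached with $O(d^n)$ samples. Further progress needs a higher degree or a different description of the same data, and one redundant inequality suffices for outer approximations. We do not know whether the logarithms in~\eqref{eq:summary} and in Corollary~\ref{cor:rates}(ii) are necessary, and Theorem~\ref{thm:lower} does not cover general Lipschitz fields. The constants have not been optimised, so the size of the effect at small degrees remains to be measured.

\appendix

\section{From local to global certificates}\label{app:tools}

In this appendix and the next, constants depend only on $g_X$, $g_T$, $T$ and $R$. This includes a degree $d_0\ge2$, which is enlarged finitely many times. Write $z=(t,x)$ for the variable and $\zeta=(\tau,\xi)$ for a parameter. Let $Z_j$ be the closed ball of radius $jR$ about the origin of $\R^{1+n}$. For $\delta\in(0,1]$, put
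\[
b_\zeta(z)\triangleq\frac{\|z-\zeta\|^2}{\delta^2}-1,\qquad\text{so that}\qquad\delta(2+b_\zeta)=\delta+\frac{\|z-\zeta\|^2}{\delta}.
\]

The symbol $\cQ$ stands for any of the modules in~\eqref{con:lie}, \eqref{con:out} or~\eqref{con:in}. For those that constrain $v(T,\cdot)$, polynomials in $z$ are read at $z=(T,x)$. Since $T^2-t^2=(T-t)^2+2q$, we always have $R^2-\|z\|^2\in\cQ_{d_0}$, with a representation that does not use $\gamma$. The identities
\begin{align*}
16R^2-\|z-\zeta\|^2&=4(R^2-\|z\|^2)+3\|z+\zeta/3\|^2+\tfrac43(9R^2-\|\zeta\|^2),\\
\|z-\zeta\|^2-R^2&=(R^2-\|z\|^2)+2\|z-\zeta/2\|^2+\tfrac12(\|\zeta\|^2-4R^2)
\end{align*}
then show that
\begin{equation}\label{eq:balls}
16R^2-\|z-\zeta\|^2\in\cQ_{d_0}\ \text{ if }\zeta\in Z_3,\qquad\delta^2b_\zeta-1\in\cQ_{d_0}\ \text{ if }\|\zeta\|\ge2R.
\end{equation}

The data enter only through the next lemma. Let $H(\xi,p)\triangleq\max\{p^\top y\mid y\in F_D(\xi)\}$.

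\begin{lemma}[Kirszbraun's theorem in degree two]\label{lem:kirszbraun}
For all $\xi\in\R^n$ and $\|p\|\le1$,
\[
H(\xi,p)-p^\top y+\frac M2\Big(\delta+\frac{\|x-\xi\|^2}{\delta}\Big)\in\cQ_2(\gamma).
\]
\end{lemma}

\begin{proof}
Introduce a real variable $s$, and put
\[
\tilde\gamma_0=s-\|x-\xi\|^2,\qquad\tilde\gamma_i=\gamma_i+M^2\tilde\gamma_0\quad(i\in[N]).
\]
The quadratic terms in $x$ cancel in $\tilde\gamma_i$ for $i\in[N]$, so all these functions are concave in $(x,y,s)$. They are all positive at $(\xi,0,s)$ for large $s$.

Suppose that they are all nonnegative at $(x,y,s)$. The point $\hat x=(x,\sqrt{\tilde\gamma_0})\in\R^{n+1}$ satisfies
\[
\|y-y_i\|\le M\|\hat x-(x_i,0)\|,\qquad\|\hat x-(\xi,0)\|=\sqrt s.
\]
So the map $(x_i,0)\mapsto y_i$, $\hat x\mapsto y$ is $M$-Lipschitz. Its Kirszbraun extension takes at $(\xi,0)$ a value $y'\in F_D(\xi)$ with $\|y-y'\|\le M\sqrt s$. Hence the affine function
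\[
\Lambda(x,y,s)=H(\xi,p)-p^\top y+\tfrac M2(\delta+s/\delta)
\]
is nonnegative on the convex set $\{\tilde\gamma\ge0\}$.

By Lagrange duality under Slater's condition~\cite[Theorem 28.2]{Roc70}, there are $\lambda_i\ge0$ such that $\Lambda-\sum_{i=0}^N\lambda_i\tilde\gamma_i\ge0$ everywhere. Substitute $s=\|x-\xi\|^2$, which turns $\tilde\gamma_0$ into $0$ and $\tilde\gamma_i$ into $\gamma_i$. The result is a nonnegative quadratic polynomial in $(x,y)$, hence an SoS.
\end{proof}

\begin{lemma}\label{lem:taylor}
Let $g(z)$ be a fixed polynomial that belongs to $\cQ$ without using $\gamma$. There are $C$ and $d_0$ such that, for all $\zeta\in Z_3$ and $\delta\in(0,1]$,
\[
-g(\zeta)_-+C\delta(2+b_\zeta)\in\cQ_{d_0}.
\]
\end{lemma}

\begin{proof}
The claim is trivial if $g(\zeta)\ge0$. Otherwise, write $g(z)-g(\zeta)=(z-\zeta)^\top G(z,\zeta)$ with $G$ polynomial. Then
\[
g(\zeta)+C\delta+\frac{\|z-\zeta\|^2}{\delta}=g(z)+\frac1\delta\Big\|z-\zeta-\frac\delta2G\Big\|^2+\delta\Big(C-\frac{\|G\|^2}4\Big).
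\]
Putinar's theorem~\cite{Put93} states that an Archimedean module contains every polynomial that is positive on the set it describes. For large $C\ge1$, it gives $C-\|G\|^2/4\in\cQ(R^2-\|z\|^2,\,9R^2-\|\zeta\|^2)$ in the variables $(z,\zeta)$. Specialise $\zeta$ in this fixed representation and add $(C-1)\|z-\zeta\|^2/\delta$.
\end{proof}

\medskip
A polynomial is \emph{radial} if it is invariant under orthogonal maps, that is, if it is a polynomial in $s=\|z\|^2$. By the Markov--Luk\'acs theorem~\cite[Theorem 1.21.1]{Sze75}, a polynomial in $s$ that is nonnegative on $[0,\varrho^2]$ equals $P_1^2+s(\varrho^2-s)P_2^2$ or $sP_1^2+(\varrho^2-s)P_2^2$, with no term exceeding its degree. As $s$ is an SoS in $z$,
\begin{equation}\label{eq:radial}
P\text{ radial and }P\ge0\text{ on }\{\|z\|\le\varrho\}\quad\Longrightarrow\quad P\in\cQ_{\deg P}(\varrho^2-\|z\|^2).
\end{equation}
The kernel below is of the classical Jackson type.

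\begin{lemma}\label{lem:kernel}
Let $m\ge m_0\triangleq n+4$ be an integer. There are radial SoS polynomials $K$ and $E$, with $\deg K\le18Rm/\delta$ and $\deg E\le\deg K+2$, such that
\[
\int_{Z_4}K=1,\qquad Kb_0\le E\ \text{ on }Z_4,\qquad\eta\triangleq\int_{Z_4}E\le C\,2^{-m}.
\]
\end{lemma}

\begin{proof}
Let $k$ be the least odd integer with $k\ge8R/\delta$, and put
\[
J(z)=\frac{\sin(k\arcsin r)}{kr},\qquad r=\frac{\|z\|}{4R}.
\]
The numerator is a Chebyshev polynomial up to sign, so $J$ is a radial polynomial of degree $k-1\le9R/\delta$. On $Z_4$ we have $|J|\le\min\{1,\delta/(2\|z\|)\}$. If $\|z\|\le\delta/5$, then $k\arcsin r\le\pi/4$ and $J\ge3/4$. Thus $I=\int_{Z_4}J^{2m}\ge c\,\delta^{n+1}(3/4)^{2m}$. Set
\[
K=\frac{J^{2m}}{I},\qquad E=\frac{4^{m_0-m}}{I}\,J^{2m_0}\,\frac{\|z\|^2}{\delta^2}.
\]
The inequality $Kb_0\le E$ holds for $\|z\|\le\delta$ because $b_0\le0$, and elsewhere on $Z_4$ because $|J|\le1/2$. Finally, $\int_{Z_4}J^{2m_0}\|z\|^2\delta^{-2}\le C\delta^{n+1}$, so $\eta\le C(4/9)^m$.
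\end{proof}

\begin{lemma}\label{lem:patch}
Let $d\ge18Rm/\delta+d_0$, and let $(P_\zeta)_{\zeta\in Z_3}$ be a bounded measurable family of polynomials. Suppose that for almost every $\zeta$ there is $\lambda\in[0,2]$ with $P_\zeta+\lambda b_\zeta\in\cQ_{d_0}$. Then
\[
\int_{Z_3}K(z-\zeta)\,P_\zeta\,d\zeta+2\eta\in\cQ_d.
\]
\end{lemma}

\begin{proof}
With $K$ and $E$ evaluated at $z-\zeta$,
\[
KP_\zeta+2E=K(P_\zeta+\lambda b_\zeta)+\lambda(E-Kb_\zeta)+(2-\lambda)E.
\]
Each term on the right is in $\cQ_d$; for the second, use~\eqref{eq:radial} with $\varrho=4R$, and~\eqref{eq:balls}. The integral of an integrable function with values in a finite-dimensional convex cone lies in that cone. So the integral of the left-hand side is in $\cQ_d$. It remains to add twice the polynomial $\eta-\int_{Z_3}E(z-\zeta)\,d\zeta$. This polynomial is radial and nonnegative on $Z_1$, hence in $\cQ_d$ by~\eqref{eq:radial}.
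\end{proof}

\section{Proof of the uniform degree bound}\label{app:upper}

We prove Theorem~\ref{thm:upper} by smoothing a cut-off of the function $W$ from~\eqref{eq:W}.

\medskip\noindent\emph{Step 1: properties of $W$.}
Taking $t_1=0$ shows that $0\le W\le\ell$. Since $\ell$ is $1$-Lipschitz in time, so is $W$. Prepend to a curve starting at $\xi$ the segment from $\xi'$ to $\xi$, traversed in time $s$. This adds at most $\|\xi-\xi'\|+O(s)$ to the cost. Letting $s\to0$ shows that $W$ is also $1$-Lipschitz in space.

Let $W$ be differentiable at a point $\zeta$ in the interior of $Z_3$, which is the case almost everywhere, and let $y\in F_D(\xi)$. Kirszbraun's theorem, applied to $D\cup\{(\xi,y)\}$, gives $\dist(y,F_D(\xi+sy))\le Ms\|y\|$. Following the velocity $y$ for a time $s$ therefore yields
\[
W(\tau,\xi)\le W(\tau+s,\xi+sy)+s\,\ell_X(\xi)+o(s).
\]
Letting $s\to0$ and maximising over $y$, we get
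\begin{equation}\label{eq:HJ}
H\big(\xi,-\partial_xW(\zeta)\big)\le\partial_tW(\zeta)+\ell_X(\xi).
\end{equation}

\medskip\noindent\emph{Step 2: local certificates.}
Write $\cL_yW(\zeta)=\partial_tW(\zeta)+y^\top\partial_xW(\zeta)$, an affine polynomial in $y$. Combine~\eqref{eq:HJ}, Lemma~\ref{lem:kirszbraun} with $p=-\partial_xW(\zeta)$, and Lemma~\ref{lem:taylor} for the components of $g_X$. With $A=C\bar M$ and $C$ large, this gives, for almost every $\zeta\in Z_3$,
\begin{equation}\label{eq:L1}
\cL_yW(\zeta)+A\delta(2+b_\zeta)\in\cQ_{d_0}(q,g_X,\gamma).
\end{equation}

Let $\cQ$ be a terminal module, that is, one from~\eqref{con:out} or~\eqref{con:in}. Then $\ell\le\sum g_-$, where $g$ runs through a fixed list of elements of $\cQ$. For the three kinds of terminal modules, the lists are
\[
\{\pm(t-T),\ \text{all }g_{T,j}\},\qquad\{\pm(t-T),\ -g_{T,j}\},\qquad\{T-t,\ -g_{X,j}\}.
\]
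In the first two, $t-T$ is read as zero. In the third, $T-t=((T-t)^2+q)/T$. Since $W\le\ell$, Lemma~\ref{lem:taylor} gives
\begin{equation}\label{eq:L2}
-W(\zeta)+A\delta(2+b_\zeta)\in\cQ_{d_0}\qquad\forall\zeta\in Z_3.
\end{equation}

We may also assume that $A\ge1+M$, and that $A\ge\|y\|$ whenever $y\in F_D(\xi)$ and $\|\xi\|\le3R$. Now fix
\[
\delta=\frac{\varepsilon}{(9+12R)A},\qquad m=\Big\lfloor\frac{(d-d_0)\delta}{18R}\Big\rfloor.
\]
Note that $A\delta\le1/33$. If $m<m_0$, then $d\varepsilon/\bar M\le C$, and the certificate $v=0$, $w=1$ proves the theorem. Otherwise, Lemma~\ref{lem:kernel} provides $K$ and $E$ with $\eta\le C\exp(-cd\varepsilon/\bar M)$. Since $b_0\ge1$ for $\|z\|\ge2\delta$, we have
\begin{equation}\label{eq:tail}
\int_{2\delta\le\|z\|\le4R}K\le\eta.
\end{equation}

\medskip\noindent\emph{Step 3: the certificate.}
Let $\Phi$ be a $C^1$ function that equals $1$ on $(-\infty,1]$ and $0$ on $[3,\infty)$, with $-1\le\Phi'\le0$. Define
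\[
\Theta(\zeta)=\frac{W(\zeta)}{A\delta}-2+2(\tau-3R),\qquad\chi(\zeta)=\min\Big\{1,\frac{(3R-\|\zeta\|)_+}{R}\Big\},\qquad U=\chi\,\Phi(\Theta).
\]
Extended by zero outside $Z_3$, the function $U$ is Lipschitz with values in $[0,1]$. Put
\[
u(z)=\int_{Z_3}K(z-\zeta)U(\zeta)\,d\zeta,\qquad v=u-1+3\eta+2\eta(T-t),\qquad w=v(0,\cdot)+1.
\]
The polynomial $u$ is an SoS of degree at most $d$. Hence so is $w=u(0,\cdot)+(3+2T)\eta$, and~\eqref{con:w} holds.

\medskip\noindent\emph{Step 4: the decrease condition.}
Almost everywhere,
\[
-\cL_yU=\chi\,|\Phi'(\Theta)|\,\cL_y\Theta-\Phi(\Theta)\,\cL_y\chi.
\]
Dividing~\eqref{eq:L1} by $A\delta$ gives $\cL_y\Theta(\zeta)+b_\zeta\in\cQ_{d_0}$. The term $\cL_y\chi$ vanishes for $\|\zeta\|<2R$. For $2R<\|\zeta\|<3R$ we have $\|\nabla\chi\|\le1$, and Lemma~\ref{lem:kirszbraun} with $p=\partial_x\chi(\zeta)$ gives
\[
-\cL_y\chi(\zeta)+3A+\tfrac12M\delta\,b_\zeta\in\cQ_{d_0}.
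\]
By~\eqref{eq:balls}, both $\delta^2b_\zeta-1$ and $b_\zeta$ are in $\cQ_{d_0}$ for such $\zeta$. As $3A\delta^2+M\delta/2\le1$, it follows that $-\cL_y\chi(\zeta)+b_\zeta\in\cQ_{d_0}$.

Thus Lemma~\ref{lem:patch} applies to $P_\zeta=-\cL_yU(\zeta)$. Derivatives commute with convolution, so
\[
-\cL_yv=\int_{Z_3}K(z-\zeta)P_\zeta\,d\zeta+2\eta\in\cQ_d(q,g_X,\gamma),
\]
which is~\eqref{con:lie}.

\medskip\noindent\emph{Step 5: the terminal conditions.}
Let $\cQ$ be a terminal module. By~\eqref{eq:L2} and $\tau\le3R$, we have $b_\zeta-\Theta(\zeta)\in\cQ_{d_0}$. If $U(\zeta)\ne\chi(\zeta)$, then $\Theta(\zeta)>1\ge\chi(\zeta)-U(\zeta)$, and so $U(\zeta)-\chi(\zeta)+b_\zeta\in\cQ_{d_0}$. Lemma~\ref{lem:patch}, applied to the constants $P_\zeta=U(\zeta)-\chi(\zeta)$ with $\lambda\in\{0,1\}$, gives
\[
u-K*\chi+2\eta\in\cQ_d.
\]
The polynomial $K*\chi-1+\eta$ is radial, and it is nonnegative on $Z_1$ by~\eqref{eq:tail}. It is therefore in $\cQ_d$. Adding the two gives $u-1+3\eta\in\cQ_d$. Since $T-t$ is zero or belongs to $\cQ_2$, we conclude that $v\in\cQ_d$.

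\medskip\noindent\emph{Step 6: the bound on $w$.}
Let $x\in X$ and $z=(0,x)\in Z_1$. Then $u(z)\le\int_{Z_4}K=1$. Suppose that $x\notin S^\varepsilon(D)$. For $\|\zeta-z\|\le2\delta$ we have $W(\zeta)\ge\varepsilon-4\delta$, and hence
\[
\Theta(\zeta)\ge(9+12R)-4-2-12R=3.
\]
So $U$ vanishes on this ball, and $u(z)\le\eta$ by~\eqref{eq:tail}. Altogether, $w\le\mathbf 1_{S^\varepsilon(D)}+(4+2T)\eta$ on $X$. \hfill$\square$

\section{Certificates with one redundant inequality}\label{app:repair}

We prove Theorem~\ref{thm:repair}. For bounded $d$, the certificate $v=0$, $w=1$ suffices, so let $d$ be large.

For a function $P$ on the box $B=[0,T]\times[-R,R]^n$, let $|P|_1$ be the sum of the absolute values of its coefficients in the tensor Chebyshev basis $(\mathsf T_\alpha)$ of $B$. This norm is submultiplicative and dominates the uniform norm. Write $P_k$ for the truncation of the series to total degree $k$. If $P\in C^\infty(B)$, its coefficients decay faster than any power. So $P_k-P$ and its first derivatives have norm $O(k^{-r})$ for every $r$.

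For polynomials $P$, we use the following known fact (compare~\cite{GKV25}):
\begin{equation}\label{eq:cheb}
|P|_1+P\in\cQ_{2\deg P+d_0}(q,g_X).
\end{equation}
If $P$ depends on $x$ only, the same holds in $\cQ(g_X)$ and in $\cQ(g_T)$. Indeed, in coordinates $s_j$ rescaled to $[-1,1]$,
\[
1\pm\mathsf T_\alpha=\tfrac12(1\pm\mathsf T_\alpha)^2+\tfrac12(1-\mathsf T_\alpha^2),\qquad
1-\mathsf T_\alpha^2=\sum_j(1-s_j^2)\,\mathsf U_{\alpha_j-1}(s_j)^2\prod_{i<j}\mathsf T_{\alpha_i}(s_i)^2.
\]
Here $\mathsf U$ denotes the Chebyshev polynomials of the second kind, with $\mathsf U_{-1}=0$, and each $1-s_j^2$ lies in the module with degree at most $d_0$.

Let $\tilde f$ be the smooth field that agrees with $f$ on $X$, chosen polynomial if $f$ is. Take a compact neighbourhood $O$ of $X_T$ whose backward trajectories over time $T$ stay in the interior of $X$. Choose a smooth positive function $\sigma$ on $\R^n$ that equals $(-g_T)^{-1/2}$ outside $O$, and put
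\[
\psi=\sigma^2g_T,\qquad V(t,x)=\psi(\phi_{T-t}(x)).
\]
The function $V$ equals $-1$ outside the backward tube of $O$, and the flow is smooth near that tube. Hence $V\in C^\infty(B)$ and $\partial_tV+\tilde f^\top\partial_xV=0$ on $B$.

Let $k=\lfloor(d-d_0-2\deg g_T)/4\rfloor$ and $\hat f=\tilde f_k$. Then $0<\beta\le C_r(Mh+k^{-r})$. With $\hat v=V_k+\alpha(1+T-t)$, we have the identities
\begin{align*}
-\cL_y\hat v&=\frac{\|y-\hat f-\beta\,\partial_xV_k\|^2+\gamma_0}{2\beta}+\alpha-\Big[\partial_tV_k+\hat f^\top\partial_xV_k+\frac\beta2\big(1+\|\partial_xV_k\|^2\big)\Big],\\
\hat v(T,\cdot)&=\sigma_k^2\,g_T+\alpha+\big[V_k(T,\cdot)-\sigma_k^2\,g_T\big].
\end{align*}
Both brackets have norm $|\cdot|_1$ at most $C_r(\beta+k^{-r})$. Take $\alpha$ equal to this bound. By~\eqref{eq:cheb}, $\hat v$ satisfies~\eqref{con:out}, and it satisfies~\eqref{con:lie} with $\gamma_0$ appended.

Let $v=\lambda\hat v$, with $\lambda>0$ so small that $|v(0,\cdot)|_1\le1$, and put $w=1+v(0,\cdot)$. Then~\eqref{con:w} holds by~\eqref{eq:cheb}, so $(v,w)$ is a certificate of degree $d$.

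If $x\in X$ and $w(x)\ge1$, then $\psi(\phi_T(x))\ge-C_r\alpha$. When $C_r\alpha<1$, this forces $\phi_T(x)\in O$, where $\sigma$ is bounded below. By Assumption~\ref{asm:regular}, $\phi_T(x)$ is then within $O(\alpha)$ of $X_T$, so $\err(w)=O(\alpha)$. When $C_r\alpha\ge1$, the same bound holds because $X$ is bounded. Since $\alpha\le C_r(Mh+d^{-r})$, the theorem follows. \hfill$\square$

\end{document}
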